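\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Hamilton--Jacobi limit for the optimal visiting problem with drift and many random targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n$ be the least cost of steering a control-affine system through $n$ independent random states with a continuous, compactly supported density. Near the support, the system is assumed to be controllable, bracket generating, equiregular and unable to stand still. We prove that $T_n/n^{1-1/Q}$ converges almost surely, where $Q$ is the homogeneous dimension. The limit is the maximum of a concave functional over the subsolutions of one stationary Hamilton--Jacobi equation, and in general it is not a local functional of the density. When the running cost does not depend on the control, the functional is explicit for planar single-input systems whose two fields are independent near the targets. For the Dubins car with prescribed headings it is explicit up to one constant.
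\end{abstract}

\section{Introduction}

In this paper, we determine the asymptotic cost of the \emph{optimal visiting} problem, in which a controlled trajectory must pass through $n$ targets in an order of its choice. Dynamic programming applies only if the visited targets are recorded (\citealp{BB}). The hybrid formulation of \cite{BFM} therefore leads to $2^n$ coupled Hamilton--Jacobi (HJ) problems, for a relaxed model in which targets may be discarded at a price. That paper points to the complexity caused by many targets and asks about removing the relaxation. We show that, for many random targets and a strong drift, the unrelaxed value is governed by a single HJ inequality with no memory variable.

For free motion in $\R^d$ and targets with density $\rho$, the value is asymptotic to $\beta n^{1-1/d}\int\rho^{1-1/d}$ (\citealp{BHH}). For vehicles with dynamics, the order of growth was found by \cite{SFB,SBF}, \cite{IFD} and \cite{AK}. The dependence on $\rho$ was determined up to a constant factor for driftless systems by \cite{AGK}, who remark that their description does not extend to systems with drift. To our knowledge, the existence of the limit has not been proved for such systems.

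We consider control-affine systems and point targets in the state space, with $\rho$ continuous and compactly supported. Near the targets, the system is controllable, bracket generating and equiregular, and no control stops it. Theorem \ref{main} states that, almost surely,
$$
\lim_{n\to\infty}\frac{T_n}{n^{1-1/Q}}=\max_{H(x,Du)\le0}\int\rho^{1-1/Q}\,\Phi(x,dx,Du).
$$
Here $H$ is the Hamiltonian of the point-to-point problem, $u$ may jump, and $\Phi$ is the value of an assignment problem on a Poisson process in the tangent group. For instance, a vehicle on the unit torus whose velocity is a convex combination of the two coordinate vectors needs time $(2+o(1))\sqrt n$ if $\rho$ depends only on $x_1$, and $(2+o(1))\sqrt{n\max\rho}$ if $\rho$ depends only on $x_1+x_2$. Our targets prescribe the whole state. The Dubins problem with free headings, which the order-of-growth results also cover, is not treated.

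The closest variational limits we know concern monotone subsequences of planar samples (\citealp{DZ}; \citealp{Sj}). We borrow the patching of an assignment into a tour from \cite{Karp}, and the use of stationary doubly stochastic matrices from \cite{Ald}. We also use the counting argument for greedy lattice animals (\citealp{CGGK}), the blow-up method of \cite{FM}, and the iterated tangents of \cite{AKL}.

\section{The optimal visiting problem}

Let $M$ be a smooth manifold of dimension $d\ge2$ with a smooth positive measure $dx$. We write $|V|$ for the measure of $V$. The system is
\begin{equation}\label{system}
y'(s)=f(y(s),\alpha(s)),\qquad f(x,a)=f_0(x)+\sum_{i=1}^ma_if_i(x).
\end{equation}
The fields $f_i$ are smooth, and $\alpha$ is measurable with values in a compact convex set $A\subset\R^m$ with nonempty interior. The running cost $\ell(x,a)$ is continuous and convex in $a$, with $\inf\ell>0$. Let $c(x,y)$ be the infimum of $\int\ell(y(s),\alpha(s))\,ds$ over trajectories of \emph{positive} duration from $x$ to $y$. It satisfies the triangle inequality. It is Borel, since by convexity the sets $\{c<\lambda\}$ are $\sigma$-compact.

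The targets $X_1,X_2,\dots$ are independent, with a common continuous and compactly supported density $\rho$. The value $T_n$ is the infimum of the costs of closed trajectories through $X_1,\dots,X_n$. Throughout, we assume that $\supp\rho$ has a relatively compact open neighbourhood $\Omega$ with the following properties.
\begin{itemize}
\item[(H1)] The brackets of $f_0,\dots,f_m$ of length at most $k$ span a space of constant dimension $d_k$ on $\Omega$, and $d_k=d$ for large $k$.
\item[(H2)] $f(x,a)\neq0$ on $\Omega\times A$.
\item[(H3)] $c$ is bounded on $\Omega\times\Omega$.
\end{itemize}
By (H3), fixing an initial state in $\Omega$ and leaving the final state free changes $T_n$ by a bounded amount. With $d_0=0$, we set
$$
Q=\sum_kk(d_k-d_{k-1}),\qquad\eps=n^{-1/Q},\qquad D_x=\operatorname{span}\{f_0(x),\dots,f_m(x)\}.
$$
By (H2), each $x\in\Omega$ has a covector $q$ with $q\cdot f(x,a)\ge1$ for all $a$. Hence some smooth function increases along all trajectories near $x$. It follows that closed trajectories meeting $\supp\rho$ have duration and cost at least some $c_0>0$.

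Constants $C$ may change from line to line and never depend on $n$. Balls in $\Omega$ have small radius and centre in a fixed compact set. Probabilities are estimated with the targets replaced by a Poisson process of intensity $n\rho$. This process has exactly $n$ points with probability at least $1/(C\sqrt n)$. Thus events of Poisson probability $O(n^{-2})$ almost surely occur for only finitely many $n$ in the original model.

\subsection{A flow relaxation: prices on the targets}\label{relax}

We first allow several closed trajectories. We also penalize long arcs unless they pass through one of a few fixed points, which will let us join the trajectories later. Fix a dense sequence of \emph{hubs} $\xi_i\in\Omega$. For $s>0$, put
$$
c_n(x,y)=\min\Big\{c(x,y)+(c(x,y)-s)_+,\ \min_{i\le\log n}\big(c(x,\xi_i)+c(\xi_i,y)\big)\Big\}.
$$
Then $c\le c_n\le2c$, and $c_n=c$ where $c\le s$. Moreover, for $i\le\log n$,
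\begin{equation}\label{cn}
c_n(x,z)\le c_n(x,y)+2c(y,z),\qquad c_n(x,z)\le c_n(x,\xi_i)+c(\xi_i,z).
\end{equation}
Let $V_n(s)$ be the least $c_n$-cost of a directed multigraph on the targets, loops allowed, in which each vertex has equal and positive in-degree and out-degree. This is a minimum-cost circulation problem. By integrality and linear programming duality, there are functions $b^-\le b^+$ on the targets such that
$$
b^+(z)-b^-(y)\le c_n(y,z),\qquad V_n(s)=\sum_yb(y),\quad b:=b^+-b^-.
$$

Let $\cS$ be the set of Borel functions $u:\Omega\to\R$ such that
\begin{equation}\label{sub}
u(y)-u(x)\le c(x,y)\qquad\text{for all }x,y\in\Omega.
\end{equation}
We call them \emph{subsolutions}, since \eqref{sub} is the integrated form of
$$
H(x,Du)\le0\ \text{ on }M,\qquad H(x,p)=\max_{a\in A}\{p\cdot f(x,a)-\ell(x,a)\}.
$$
Their oscillations are uniformly bounded by (H3). We write $2\cS=\{2u:u\in\cS\}$.

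By \eqref{cn}, the function
\begin{equation}\label{un}
u(x)=\min_j\big(b^-(X_j)+c_n(X_j,x)\big)
\end{equation}
belongs to $2\cS$. For a target $y$ we have $b^+(y)\le u(y)$ and $u\le b^-(y)+2c(y,\cdot)$. Hence, for all targets $y,z$ and every neighbourhood $V$ of $y$,
\begin{equation}\label{price}
\begin{gathered}
\inf_Vu\le b^-(y)\le b^+(y)\le\sup_Vu,\\
b^+(z)-b^-(y)\le c(y,z)\quad\text{if }c(y,z)\le s.
\end{gathered}
\end{equation}
Any $(u,b^\pm)$ satisfying \eqref{price} with $u\in2\cS$ is called a \emph{price system of range $s$}. Its price measure is $\mu=\eps^{Q-1}\sum_yb(y)\delta_y$.

\subsection{A family of cell problems}

Let $\dist$ be the Carnot--Carath\'eodory distance of $f_0,\dots,f_m$, with balls $B(x,r)$. We recall the nilpotent approximation under (H1) (\citealp{Bel}; \citealp[Chapter 2]{Jean}). To $x\in\Omega$ is attached a Carnot group $G=G_x$, identified with $\R^d$ by exponential coordinates. Its first layer is $D_x$, so $f_i(x)$ defines a left-invariant field $\hat f_i$. We denote by $\delta_r$ the dilations, by $|z|$ the distance from the identity $0$, by $B_R$ the balls about $0$, and by $\pi:G\to D_x$ the canonical homomorphism. There are charts $\phi=\phi_{y,r}$ with $\phi(0)=y$, whose domains exhaust $G$ as $(y,r)\to(x,0)$, such that
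\begin{equation}\label{zoom}
r\phi^*f_i\to\hat f_i,\qquad r^{-Q}\phi^*dx\to dz,\qquad r^{-1}\dist(\phi z,\phi z')\to|z^{-1}z'|.
\end{equation}
Here $dz$ is a Haar measure. The first two limits hold in $C^\infty_{\rm loc}$ and the third is locally uniform. In particular $|B(y,r)|$ is comparable to $r^Q$.

A \emph{zoom at $x$} is any sequence $(\phi_k,r_k)$ satisfying \eqref{zoom}, with $r_k\to0$ and $\phi_k(0)\to x$. Let $\hat c(z)$ be the least cost from $0$ to $z$ for the tangent system, which has fields $\hat f(a)=\hat f_0+\sum a_i\hat f_i$ and running cost $\ell(x,a)$. A tangent trajectory from $0$ to $z$ lasts at most $q\cdot\pi(z)$. So $\hat c(z)$ is comparable to $|z|$ whenever it is finite.

\begin{lemma}\label{cost}
There is a nonempty, open, dilation-invariant set $O\subset G$ such that, along every zoom, $c^k(y,z)=r_k^{-1}c(\phi_ky,\phi_kz)$ satisfies:
\begin{itemize}
\item[$(i)$] $\liminf c^k(y,z)\ge\hat c(y^{-1}z)$ for $y\ne z$;
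\item[$(ii)$] $\limsup c^k(y,z)\le C|y^{-1}z|$, locally uniformly on $\{y^{-1}z\in O\}$;
\item[$(iii)$] $c^k(y,z)\to\hat c(y^{-1}z)$ for almost every $(y,z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Bounded rescaled cost gives bounded rescaled duration. So $(i)$ follows from weak compactness of the controls and convexity of $\ell$.

Let $O$ consist of the products $e^{t_1\hat f(a^1)}\cdots e^{t_N\hat f(a^N)}$, with $a^i\in A$ and $t_i>0$, at which the differential in $(t_1,\dots,t_N)$ has rank $d$. Such products exist for every bracket-generating family (\citealp{Kre}). The corresponding maps of the rescaled system converge in $C^1$, and the implicit function theorem gives $(ii)$.

Fix $y$ and let $g(z)=\limsup c^k(y,z)$. Using first an optimal tangent control and then $(ii)$, we get $g(z\,\delta_so)\le\hat c(y^{-1}z)+Cs|o|$ for $o\in O$. Right translations are continuous for local convergence in measure. Letting $s\to0$ gives $g(z)\le\hat c(y^{-1}z)$ almost everywhere.
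\end{proof}

By dilation, there is $o\in O$ with $\overline B_3\,o\,\overline B_3\subset O$. Let $\Theta_r$ be the flow of \eqref{system} under the control defining $o$, with all durations multiplied by $r$. By $(ii)$, for $y$ near $x$ and $r$ small,
\begin{equation}\label{step}
c(y',z')\le Cr\qquad\text{for all }y'\in B(y,2r),\ z'\in B(\Theta_ry,2r).
\end{equation}

Let $\omega$ be a Poisson process on $G$ of intensity $dz$, and let $\E^0$ denote expectation with a point added at $0$. A \emph{stationary assignment} is a measurable function $h(y,z)=h(y,z,\omega)\ge0$ of distinct points of $\omega$ with three properties. It is invariant under left translations of $(y,z,\omega)$, its rows and columns almost surely sum to $1$, and $e(h)<\infty$, where
$$
e(h)=\E^0\sum_zh(0,z)\hat c(z),\qquad j(h)=\E^0\sum_zh(0,z)\pi(z).
$$
After dilating to intensity $\lambda$, the cost and flux per unit volume are $\lambda^{1-1/Q}e(h)$ and $\lambda^{1-1/Q}j(h)$.

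Consider the pairs $(t,p)\in[0,\infty)\times D_x^*$ such that
$$
\hat\ell(a):=t\ell(x,a)-p\cdot f(x,a)\ge0\qquad\text{for all }a\in A.
$$
Such a pair is \emph{strict} if $\min\hat\ell>0$, and \emph{null} if $t=0$ and $\min\hat\ell=0$. We set $\Phi=0$ at null pairs, and otherwise
\begin{equation}\label{Phi}
\Phi(x,t,p)=\inf_h\{t\,e(h)-p\cdot j(h)\}\in[0,\infty].
\end{equation}
This function is concave and positively homogeneous in $(t,p)$.

For a strict pair, let $\hat g$ be the tangent cost for the running cost $\hat\ell$. It equals $t\hat c-p\cdot\pi$ where $\hat c$ is finite, and is comparable to $|z|$ there. Consider injections $y\mapsto y'\neq y$ from a subset of $\omega\cap B_L$ into $\omega$. Charge $\min\{\hat g(y^{-1}y'),K\}$ to each point of the domain, and $K$ to the other points of $\omega\cap B_L$. Let $\Psi_{K,L}$ be the least total charge.

\begin{proposition}\label{window}
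For a strict pair, $\Phi(x,t,p)=\sup_{K,L\in\mathbb N}\E\Psi_{K,L}/|B_L|$.
\end{proposition}

\begin{proof}
Given $h$, keep the entries with $y\in B_L$ and $\hat g<K$. They form a finite doubly substochastic matrix, which is a convex combination of partial injections. Hence $\E\Psi_{K,L}\le|B_L|(t\,e(h)-p\cdot j(h))$.

Conversely, suppose that the supremum $\theta$ is finite. For $L=K^2$, choose measurably an optimal injection using only pairs with $\hat g<K$. Its range lies in $B_{L+CK}$. Apply this rule in every window $gB_L$ and put
$$
h_K(y,z)=|B_L|^{-1}\,\big|\{g\in G:\text{the injection of }gB_L\text{ sends }y\text{ to }z\}\big|.
$$
This function is invariant. Its row sums are at most $1$ and its column sums are at most $(1+C/K)^Q$. By the Mecke formula,
\begin{equation}\label{tight}
\E^0\Big[\sum_zh_K(0,z)\hat g(z)+K\Big(1-\sum_zh_K(0,z)\Big)\Big]\le\theta.
\end{equation}
Take a weak-$*$ limit point $h$ of $h_K(0,z,\omega\cup\{0,z\})$ in $L^\infty(dz\otimes\mathbb P)$, and extend it by invariance. Integrals against nonnegative functions are lower semicontinuous under this convergence. So rows and columns of $h$ sum to at most $1$, and $\E^0\sum h\hat g\le\theta$.

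By \eqref{tight}, $\E^0\sum_{|z|\le R}h(0,z)\ge1-C\theta/R$ for all $R$, so the rows sum to $1$. The mean column sum equals the mean row sum because $G$ is unimodular. Thus $h$ is a stationary assignment, and $\Phi\le\theta$.
\end{proof}

In coordinates the tangent fields depend continuously on $x$, so $\hat g$ is jointly lower semicontinuous. Proposition \ref{window}, together with $\Phi(x,t,p)=\inf_k\Phi(x,t+1/k,p)$ at pairs that are not null, shows that $\Phi$ is Borel.

\subsection{The limit problem: position and basic estimates}

If $u\in2\cS$, then $f(\cdot,a)u\le2\ell(\cdot,a)$ in distributions. Thus the derivative $Du$ along $D_x$ is a Radon measure. Let $\ell_1=3\sup_{\Omega\times A}\ell$, fix a set $A_0$ of $m+1$ affinely independent points of $A$, and define
$$
\sigma_u^a=\ell_1dx-f(\cdot,a)\cdot Du,\qquad\sigma_u=\sum_{a\in A_0}\sigma_u^a.
$$
Then $dx+|f(\cdot,a)\cdot Du|\le C\sigma_u^a$ and $dx+|Du|\le C\sigma_u$. These measures converge weakly when $u$ converges in $L^1_{\rm loc}$.

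For $u\in\cS$, write $dx=t\sigma_u$ and $Du=p\sigma_u$. The pair $(t(x),p(x))$ satisfies $\hat\ell\ge0$ at $\sigma_u$-almost every $x$. We define
\begin{equation}\label{F}
F(u)=\int_{\{\rho>0\}}\rho^{1-1/Q}\,\Phi(x,t(x),p(x))\,d\sigma_u,\qquad\Lambda=\sup_{u\in\cS}F(u).
\end{equation}
By homogeneity, any measure dominating $\sigma_u$ gives the same value. For smooth $u$ we have $F(u)=\int\rho^{1-1/Q}\Phi(x,1,Du)\,dx$.

\begin{lemma}\label{osc}
For $u\in2\cS$,
\begin{gather*}
r+\osc_{B(x,r)}u\le Cr^{1-Q}\sigma_u(B(x,Cr)),\\
\sigma_u(B(x,r))\le Cr^{Q-1}\big(r+\osc_{B(x,2r)}u\big).
\end{gather*}
Consequently $u$ is continuous almost everywhere, and $2\cS$ is relatively compact in $L^1_{\rm loc}(\Omega)$ modulo constants.
\end{lemma}

\begin{proof}
By \eqref{step}, $\osc_{B(x,r)}u\le u(\Theta_r^{-1}y)-u(\Theta_ry)+Cr$ for every $y\in B(x,r)$. For a field $Y=f(\cdot,a)$, straightening its flow gives
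\begin{equation}\label{flow}
\int_V|u\circ e^{sY}-u|\,dx\le C|s|\,|Yu|(V'),
\end{equation}
where $V'$ is any open set containing the arcs involved. Averaging in $y$ and applying \eqref{flow} to each piece of $\Theta_r$ proves the first inequality. For the second, test $\sigma_u$ with a cutoff $\chi$ satisfying $|f_i\chi|\le C/r$, and integrate by parts. The last assertions follow because the integral of $\osc_{B(x,r)}u$ over a compact set is at most $Cr$.
\end{proof}

The measure $\sigma_u$ may concentrate on a hypersurface chosen after the targets are seen. The next lemma shows that it still cannot concentrate on rare bad cells.

\begin{lemma}\label{tree}
Let $r\le s$ and $\kappa\ge1$, and let $\cN\subset B(x,s)$ be $r$-separated. For $y\in\cN$, let $W_y\ge0$ depend only on the Poisson targets in $B(y,\kappa r)$, with $\E e^{W_y}\le C_0$. There is a random variable $Z\ge0$ with $\E e^Z\le2$ such that, for all $u\in2\cS$,
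$$
\sum_{y\in\cN}W_y\,\sigma_u(B(y,\kappa r))\le C\big(1+(r/s)^{Q-1}Z\big)\,\sigma_u(B(x,Cs)).
$$
The constant $C$ depends on $\kappa$ and $C_0$, but not on $r$ or $s$.
\end{lemma}

\begin{proof}
Put $\cN_0=\cN$, and let $\cN_{i+1}$ be a maximal $2^{i+1}r$-separated subset of $\cN_i$. Stop at the first $i$ with $2^ir\ge2s$, when one point is left. Attach each point of level $i$ to a nearest point of level $i+1$. This gives a rooted tree of bounded degree. To the node $y\in\cN_i$ associate the ball $B(y,2^{i+1}\kappa r)$, which lies in the ball of its parent.

Split $\cN$ into a bounded number $N$ of classes, within each of which the $W_y$ are independent. For a subtree $\mathcal T$ containing the root, let $W(\mathcal T)$ be the sum of $W_y$ over its nodes of level $0$. H\"older's inequality gives $\E e^{W(\mathcal T)/N}\le C_0^{|\mathcal T|}$. There are at most $C^k$ such subtrees with $k$ nodes. Hence, for $C_1$ large,
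$$
Z=\max_{\mathcal T}\big(W(\mathcal T)/N-C_1|\mathcal T|\big)_+
$$
satisfies $\E e^Z\le2$.

For $\lambda\in\R$, the nodes on whose ball $\inf u<\lambda<\sup u$ form either the empty set or a rooted subtree. Integrating in $\lambda$, we get
$$
\sum_yW_y\osc_{B(y,2\kappa r)}u\le C\sum_{\rm nodes}\osc u+CZ\osc_{\rm root}u.
$$
By Lemma \ref{osc} and bounded overlap, the oscillations at level $i$ add up to at most $C(2^ir)^{1-Q}\sigma_u(B(x,Cs))$. These bounds are summable since $Q\ge2$. Taking the whole tree also gives $\sum W_y\le C((s/r)^Q+Z)$. We conclude by the second inequality of Lemma \ref{osc} and $s^Q\le C\sigma_u(B(x,s))$.
\end{proof}

\subsection{The lower bound}

A \emph{sequence of covers} is a sequence $\Gamma_n$ of finite families of closed trajectories, such that $\Gamma_n$ misses only $o(n)$ of the first $n$ targets. The index may run along a subsequence.

\begin{lemma}\label{locallower}
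The following holds almost surely. Let $\rho(x)>0$, let $(t,p)$ be strict at $x$, and let $0<\theta<\rho(x)^{1-1/Q}\Phi(x,t,p)$. Then $x$ has a neighbourhood $U$ such that, for every open $V\subset U$ and every sequence of covers,
$$
\liminf_n\ \eps^{Q-1}\int_{\Gamma_n}\hat\ell(\alpha(s))\,1_V(y(s))\,ds\ge\theta|V|.
$$
\end{lemma}

\begin{proof}
The conclusion for $(x,t,p,\theta')$ with $\theta'>\theta$ implies it for all data near $(x,t,p,\theta)$. By the Lindel\"of property we may therefore fix the data.

Let $\omega$ have intensity $\rho(x)$. By Proposition \ref{window} and dilation, there are $K,K',L$ and $\theta'>\theta$ with $\E\min\{\Psi_{K,L},K'\}>\theta'|B_L|$. Let $g$ be the point-to-point cost of \eqref{system} for the running cost $\hat\ell$. Let $\Psi_n(y)$ be the analogous truncated minimum for the window $B(y,L\eps)$ and the cost $g/\eps$. It depends only on the targets in $B(y,C\eps)$.

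In the chart $\phi_{y,\eps}$, the targets converge to $\omega$ in total variation on bounded sets. By Lemma \ref{cost}$(i)$ for $\hat\ell$ and Fatou's lemma, $\E\Psi_n(y)>\theta'|B_L|$ for large $n$ and $y$ in a neighbourhood $U$ of $x$. Divide $U$ into cells of size $\eps$ and group them into boundedly many classes of distant cells. Hoeffding's inequality then gives, almost surely,
$$
\liminf_n\int_{V'}\Psi_n(y)\,dy\ge\theta'|B_L||V'|
$$
for all finite unions $V'$ of sets in a countable base of $U$.

Mark on $\Gamma_n$ one passage through each visited target. From the mark of $X_j$, follow the trajectory until the next mark or until the $\hat\ell$-cost reaches $K\eps$. Let $g_j$ be the $\hat\ell$-cost of this arc, and set $g_j=K\eps$ for missed targets. The arcs do not overlap in time and have diameter $O(\eps)$. For large $n$ none is a full loop, because loops last at least $c_0$. The map to the next mark is injective, so
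$$
\sum_{X_j\in B(y,L\eps)}g_j\ge\eps\Psi_n(y).
$$
Integrate over $y\in V'\Subset V$. If $U$ is small, then $|B(X_j,L\eps)|\le(\theta'/\theta)\eps^Q|B_L|$. The missed targets contribute $o(1)$ to $\eps^{Q-1}\sum g_j$. We obtain the lower bound $\theta|V'|$, and let $V'$ increase to $V$.
\end{proof}

To use this estimate with discontinuous subsolutions, we need good points at which to blow up.

\begin{lemma}\label{select}
Let $\sigma,\tau$ be positive Radon measures on $\Omega$ or on $G$, and let $E$ be compact with $\sigma(E)>0$. There are $x_k\in E\cap\supp\sigma$ and $r_k\to0$ such that, for all $R\ge1$,
$$
\limsup_k\frac{\sigma(B(x_k,Rr_k))}{\sigma(B(x_k,r_k))}<\infty,\qquad
\limsup_k\frac{\tau(B(x_k,Rr_k))}{\sigma(B(x_k,r_k))}\le C_R\,\tau(E).
$$
\end{lemma}

\begin{proof}
Let $r=r_k=k^{-2}$ and let $E_k$ be the $1/k$-neighbourhood of $E$. For $R\le k$, a ball of radius $Rr$ is covered by $CR^Q$ balls of radius $r/2$. By Fubini's theorem,
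$$
\int_E\frac{\tau(B(x,Rr))}{\sigma(B(x,r))}\,d\sigma(x)\le CR^Q\tau(E_k),
$$
and the same holds with $\sigma$ in place of $\tau$. Hence we can choose $x_k$ so that
$$
\sum_{R=1}^kR^{-Q-2}\Big(\sigma(B(x_k,Rr))+\frac{\tau(B(x_k,Rr))}{\tau(E_k)+1/k}\Big)\le C\sigma(B(x_k,r)).
$$
The claim follows since $\tau(E_k)\to\tau(E)$.
\end{proof}

\begin{proposition}\label{lower}
Almost surely, $\liminf\eps^{Q-1}\operatorname{cost}(\Gamma_n)\ge\Lambda$ for every sequence of covers.
\end{proposition}

\begin{proof}
Fix $u\in\cS$ and write $\sigma=\sigma_u$. Since $F(\lambda u)\ge\lambda F(u)$ for $0<\lambda<1$, we may assume that $(t(x),p(x))$ is strict or null $\sigma$-almost everywhere. We may also assume that the rescaled costs converge to a finite limit.

Along a trajectory, $s\mapsto\int_0^s\ell-u(y(s))$ is nondecreasing on the set of times spent in $\Omega$. On a closed trajectory it increases by the cost in each period. Push its Stieltjes measure over one period forward to $\Omega$, sum over $\Gamma_n$ and multiply by $\eps^{Q-1}$. The resulting measure $S_n$ has mass at most $\eps^{Q-1}\operatorname{cost}(\Gamma_n)$. Along a subsequence $S_n\to S$ weakly. Let $\theta$ be the density of the part of $S$ that is absolutely continuous with respect to $\sigma$. It suffices to prove that $\theta\ge\rho^{1-1/Q}\Phi$ holds $\sigma$-almost everywhere on $\{\rho>0\}$.

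Suppose not. By Lusin's theorem there is a compact set $E$ with $\sigma(E)>0$ on which $t,p,\theta$ are continuous, $S=\theta\sigma$, the pairs $(t,p)$ are strict, and $\theta<\rho^{1-1/Q}\Phi$.

\smallskip\noindent\emph{Step 1: blow-ups.}
Apply Lemma \ref{select} with $\tau$ the restriction of $\sigma+S$ to $\Omega\setminus E$. We may assume that $x_k\to x\in E$. From now on $t,p,\theta$ denote the values at $x$.

Call $(w,\nu)$ a \emph{blow-up} if $\nu\ne0$ and, for some zoom at $x$ and some $m_k>0$:
\begin{itemize}
\item[-] the functions $u_k=u\circ\phi_k/(m_kr_k)$ converge to $w$ in $L^1_{\rm loc}(G)$, after subtracting constants;
\item[-] the pull-backs of $\sigma,dx,Du,S$, divided by $m_kr_k^Q$, converge weakly to $\nu,t\nu,p\nu,\theta\nu$.
\end{itemize}
Then $Dw=p\nu$. By Lemma \ref{osc}, local bounds on the rescaled $\sigma$ give compactness of $u_k$ modulo constants. So the points $x_k$, with $m_k=r_k^{-Q}\sigma(B(x_k,r_k))$, yield a blow-up along a subsequence.

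The class of blow-ups is preserved by left translations, dilations and multiplication by positive constants. By a diagonal argument, a sequence of blow-ups with locally bounded measures and $\nu(B_1)=1$ has a subsequence converging to a blow-up.

\smallskip\noindent\emph{Step 2: some blow-up depends only on $p\cdot\pi$.}
If $t>0$, then $\nu$ is a multiple of $dz$, and $w$ is an affine function of $p\cdot\pi$.

If $t=0$, then $p\neq0$, and we argue as in \cite{AKL}. Let $\mathfrak h$ be the span of the homogeneous left-invariant fields that annihilate $w$. It is a graded subalgebra containing $\ker p\subset D_x$. Choose a blow-up for which $\dim\mathfrak h$ is maximal, and $N\in D_x$ with $p\cdot N=1$.

Let $Y\in\mathfrak h$ be homogeneous. Since $w$ is invariant under right translation by $e^{sY}$, the distribution $(e^{s\operatorname{ad}Y}N)w$ is a right translate of the measure $Nw$. It is polynomial in $s$, so $[Y,N]w$ is a Radon measure. Apply Lemma \ref{select} to $\nu$ and $|[Y,N]w|$, and rescale at the resulting points so that $\nu(B_1)=1$. The field $[Y,N]$ has degree at least two, so the derivative along it gains at least one factor of the scale and tends to zero. The limit is a blow-up annihilated by $\mathfrak h$ and by $[Y,N]$. By maximality, $[Y,N]\in\mathfrak h$.

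Thus $\mathfrak h+\R N$ is a subalgebra containing the first layer, and so it is the whole algebra. Hence $\mathfrak h$ contains all the higher layers, which proves the claim.

\smallskip\noindent\emph{Step 3: crossing a slab.}
Take such a blow-up. Let $\zeta=q\cdot\pi$ if $t>0$, and $\zeta=-p\cdot\pi$ if $t=0$. Then $\zeta$ increases along tangent trajectories at a rate bounded below. Disintegrate $dz$ into $d\zeta$ and Lebesgue measure on the level sets of $\zeta$. The measure $\nu$ has the same form, with a measure $\nu_1$ in place of $d\zeta$. Choose $\zeta_1<\zeta_2$, not atoms of $\nu_1$, such that
$$
\bar\nu:=\nu_1([\zeta_1,\zeta_2])/(\zeta_2-\zeta_1)>0,
$$
and put $\Sigma_R=B_R\cap\{\zeta_1<\zeta<\zeta_2\}$. By Lemma \ref{osc}, the oscillation of $u_k$ on a $\delta$-ball centred on $\{\zeta=\zeta_i\}$ is asymptotically at most $C\nu_1([\zeta_i-C\delta,\zeta_i+C\delta])$. Hence $u_k\to w$ locally uniformly on both faces of the slab.

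Fix $R$, take $k$ large, and work in the chart $\phi_k$ with time divided by $r_k$. Every passage of a closed trajectory through $\Sigma_R$ extends to a crossing from one face to the other. This crossing stays in $\overline\Sigma_{R+C}$, with $C$ independent of $R$, and its duration is bounded above and below. Write $\Delta u_k$ for the increment of $u_k$ along it. Uniformly over crossings,
\begin{equation}\label{cross}
m_k^{-1}\int\ell\,ds-\Delta u_k\ge(\bar\nu-o(1))\int\hat\ell\,ds.
\end{equation}
Indeed, $m_k^{-1}\to t\bar\nu$, and in both cases the increment of $w$ between the faces is $\bar\nu\,p\cdot\Delta\pi=\bar\nu\int p\cdot f(x,\alpha)\,ds+o(1)$.

Choose $\theta'$ with $\theta<\theta'<\rho(x)^{1-1/Q}\Phi(x,t,p)$. Distinct crossings are disjoint in time. Sum \eqref{cross} over the crossings of $\Gamma_n$ and let $n\to\infty$. Lemma \ref{locallower} gives
$$
S\big(\phi_k(\overline\Sigma_{R+C})\big)\ge m_k(\bar\nu-o(1))\,\theta'\,|\phi_k(\Sigma_R)|.
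$$
Letting $k\to\infty$, we get $\theta\nu(\overline\Sigma_{R+C})\ge\bar\nu\theta'|\Sigma_R|$. The sections of $\Sigma_R$ by level sets of $\zeta$ have measure between those of $\{\zeta=0\}\cap B_{R\pm C}$, which are proportional to $(R\pm C)^{Q-1}$. Therefore $\nu(\overline\Sigma_{R+C})/|\Sigma_R|\to\bar\nu$ as $R\to\infty$. This gives $\theta\ge\theta'$, a contradiction.
\end{proof}

\subsection{The upper bound for the relaxation}

By \eqref{price}, the price $b(y)$ is at most the oscillation of $u$ near $y$. Apply Lemmas \ref{osc} and \ref{tree} to a maximal $\eps$-separated subset of $B(x,s)$, with $W_y$ the number of targets in $B(y,\eps)$. For $s\ge\eps$ and all price systems we obtain
\begin{equation}\label{crude}
\mu(B(x,s))\le C\big(1+(\eps/s)^{Q-1}Z\big)\sigma_u(B(x,Cs)),\qquad\E e^Z\le2.
\end{equation}
Since $\mathbb P(Z>2\log n)\le2n^{-2}$, the total masses of the price measures are almost surely bounded. We now sharpen \eqref{crude}.

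\begin{lemma}\label{localupper}
The following holds almost surely. Let $(u_n,b_n^\pm)$ be price systems of ranges $s_n$, with $s_n/\eps\to\infty$. Suppose that, along a subsequence, $u_n\to u\in2\cS$ in $L^1_{\rm loc}$ and $\mu_n\to\mu$ weakly. Let $x\in\Omega$ and $\eta>0$.
\begin{itemize}
\item[$(i)$] Let $(e,j)=\rho(x)^{1-1/Q}(e(h),j(h))$ for a stationary assignment $h$ on $G_x$, or let $(e,j)=0$ if $\rho(x)=0$. Let $J$ be a constant linear combination of the $f_i$ with $J(x)=j$. Then $\mu\le e\,dx-J\cdot Du+\eta\sigma_u$ near $x$.
\item[$(ii)$] For each $a\in A$ there is $K<\infty$ such that $\mu\le K\sigma_u^a+\eta\sigma_u$ near $x$.
\end{itemize}
\end{lemma}

\begin{proof}
With $2\eta$ in place of $\eta$, the conclusions persist under small changes of $x$, $e$, $a$ and the coefficients of $J$. By the Lindel\"of property we may again fix the data.

\smallskip\noindent\emph{Step 1: reduction to one cell.}
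Put $r=L\eps$, and let $\kappa$ be a large constant independent of $L$. For $y$ near $x$, consider all price systems of range $r$ on the targets in $B(y,3r)$. Consider also all $\chi\ge0$ supported in $B(y,2r)$ with $\|\chi\circ\phi_{y,r}\|_{C^2}\le1$. Let $W_y\ge0$ be the least number such that all of them satisfy
\begin{align}
\int\chi\,d(\mu-e\,dx+J\cdot Du)&\le W_y\,\sigma_u(B(y,\kappa r))&&\text{in case }(i),\label{W1}\\
\mu(B(y,r))-L^2\sigma_u^a(B(y,\kappa r))&\le W_y\,\sigma_u(B(y,\kappa r))&&\text{in case }(ii).\label{W2}
\end{align}
If necessary, we replace $W_y$ by its measurable envelope as a function of these targets. Steps 2 and 3 will show that
\begin{equation}\label{claim}
\lim_{L\to\infty}\ \limsup_{(y,\eps)\to(x,0)}\mathbb P(W_y>\eta)=0.
\end{equation}
By \eqref{crude}, $W_y\le C(1+L^{1-Q}Z)$. The Cauchy--Schwarz inequality and \eqref{claim} then give $L$ and a neighbourhood $U$ of $x$ such that $\E e^{W_y/\eta}\le3$ for $y\in U$ and large $n$.

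Fix a small ball $B(x',3s)\subset U$, and a maximal $r$-separated set $\cN\subset B(x',2s)$. Apply Lemma \ref{tree} to $W_y/\eta$. Almost surely, for large $n$,
\begin{equation}\label{errors}
\sum_{y\in\cN}W_y\,\sigma_{u_n}(B(y,\kappa r))\le C\eta\,\sigma_{u_n}(B(x',Cs)),
\end{equation}
where $C$ is independent of $\eta$ and $L$.

In case $(i)$, let $0\le\psi\le1$ be smooth and supported in $B(x',s)$. Transport a fixed bump function by the charts $\phi_{y,r}$, $y\in\cN$, and normalize to get a partition of unity. This writes $\psi=\sum\chi_y$, where the iterated derivatives of $\chi_y$ along the fields $rf_i$ are bounded up to any fixed order. By \eqref{zoom} and bracket generation, $\chi_y/C$ is admissible in \eqref{W1} for large $n$, with $C$ independent of $\psi$. Summing, letting $n\to\infty$ and taking the supremum over $\psi$, we find that the limit satisfies
$$
(\mu-e\,dx+J\cdot Du)^+(B(x',s))\le C\eta\,\sigma_u(B(x',Cs)).
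$$
In case $(ii)$, summing \eqref{W2} gives $\mu(B(x',s))\le C(L^2\sigma_u^a+\eta\sigma_u)(B(x',Cs))$. These bounds hold simultaneously for a countable dense family of balls. Coverings with bounded overlap, with $s\to0$, give the lemma with $C\eta$ in place of $\eta$.

It remains to prove \eqref{claim}. We work in the chart $\phi_{y,r}$. For fixed $L$, the targets in any bounded set can be coupled to coincide, with probability tending to one, with a Poisson process $\omega$ of intensity $L^Q\rho(x)$. If $\rho(x)=0$ this proves \eqref{claim}, so we assume $\rho(x)>0$.

\smallskip\noindent\emph{Step 2: case $(i)$.}
Transport $h$ to $\omega$ by dilation. Subtract a constant from $u$ and $b^\pm$, and divide them by $\bar m=r^{1-Q}\sigma_u(B(y,\kappa r))$. By Lemma \ref{osc} we may then assume that $|u|,|b^\pm|\le C$ on $B_3$, and we have $t:=r/\bar m\le C$. The left side of \eqref{W1}, divided by $\sigma_u(B(y,\kappa r))$, equals
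\begin{equation}\label{target}
L^{1-Q}\sum_z\chi(z)b(z)-te\int\chi\,dz-\int u\,j\cdot D\chi\,dz+o(1),
\end{equation}
uniformly in $\chi$ and in the price system. Since $h$ is doubly stochastic,
$$
\sum_z\chi(z)b(z)=\sum_{z,z'}h(z,z')\big[\chi(z')b^+(z')-\chi(z)b^-(z)\big].
$$
Fix a small $\delta>0$, and call a pair \emph{short} if $\hat c(z^{-1}z')\le\delta$. The total weight of the other pairs with an end in $B_3$, multiplied by $L^{1-Q}$, has mean at most
$$
CL\ \E^0\sum_zh(0,z)\,1\{\hat c(z)>\delta L\rho(x)^{1/Q}\},
$$
where $h$ is taken at unit intensity. This tends to zero as $L\to\infty$, because $e(h)<\infty$. These pairs are therefore negligible.

By Lemma \ref{cost}$(iii)$ and \eqref{price}, with probability tending to one, every short pair with an end in $\supp\chi$ satisfies $b^+(z')-b^-(z)\le t(1+\delta)\hat c(z^{-1}z')$. By Taylor's formula, its bracket is at most
$$
t\chi(z)\,\hat c(z^{-1}z')+b^+(z')\,D\chi(z)\cdot\pi(z^{-1}z')+C\delta\,\hat c(z^{-1}z').
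$$
Partition $B_{5/2}$ into the Voronoi cells $P$ of a maximal $\delta$-separated set. For each $P$, as $L\to\infty$,
$$
L^{1-Q}\sum_{z\in P}\sum_{z'}h(z,z')\,(\hat c,\pi)(z^{-1}z')\longrightarrow|P|\,(e,j)\qquad\text{in }L^1.
$$
To see this, approximate the inner sum at unit intensity in $L^1(\mathbb P^0)$ by a bounded local function of $\omega$, and compute a variance. The same limit holds with only short pairs.

On $P$, the functions $\chi$ and $D\chi$ vary by $O(\delta)$. For a short pair with $z\in P$, the number $b^+(z')$ differs from the values of $u$ on $P$ by at most $o_P$, the oscillation of $u$ on a ball of radius $C\delta$ containing $P$. Lemma \ref{osc} gives $\sum_P|P|o_P\le C\delta$. Hence \eqref{target} is at most $C\delta$ plus an error that does not depend on $\chi$ or on the price system, and that vanishes in probability in the iterated limit. Taking $C\delta<\eta$ proves \eqref{claim}.

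\smallskip\noindent\emph{Step 3: case $(ii)$.}
We repeat the proof of Lemma \ref{osc} with sets elongated along $f(\cdot,a)$. Let $\mathbb F$ be the free nilpotent Lie group with the same step as $G$ and with generators $Y_*$ and $Y_{a'}$, $a'\in A_0$. Define $O_{\mathbb F}$ from these generators as in Lemma \ref{cost}. Choose $o\in O_{\mathbb F}$ and a compact symmetric neighbourhood $P_0$ of the identity with $P_0o\cup oP_0\subset O_{\mathbb F}$.

Put $\delta=L^{-Q/(Q-1)}$. Let $\iota:\mathbb F\to G$ be the surjective homomorphism given by $Y_*\mapsto\hat f(a)$ and $Y_{a'}\mapsto\delta\hat f(a')$. Then $\iota(O_{\mathbb F})\subset O$. The set $P=\iota(P_0)$ is bounded uniformly in $L$, and
$$
|PP|\le C|P|,\qquad|P|\ge\delta^{Q-1}/C=L^{-Q}/C.
$$
The first bound holds because finitely many left translates of $P_0$ cover $P_0P_0$. For the second, $P$ contains the balls $e^{s\hat f(a)}B_{\delta/C}$ for $|s|\le1/C$. As $f(x,a)\neq0$, at least $1/(C\delta)$ of them are disjoint.

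The word defining $\iota(o)$ gives a control that equals $a$ for a bounded time, and takes other values for a time $O(\delta)$. Let $\Theta$ be the flow of the rescaled system under this control. For fixed $L$ it converges to right translation by $\iota(o)$. By Lemma \ref{cost}$(ii)$ and \eqref{price}, once $(y,\eps)$ is close to $(x,0)$, every target $z\in B_2$ satisfies
$$
b(z)\le v(z'):=|u(\Theta^{-1}z')-u(\Theta z')|+Cr\qquad\text{for all }z'\in zP.
$$
By \eqref{flow},
$$
\int_{B_2P}v\,dz'\le Cr^{1-Q}(\sigma_u^a+\delta\sigma_u)(B(y,\kappa r)).
$$
The constants are independent of $L$. Any point lies in at most $\max_{z\in\omega\cap B_2}\#(\omega\cap zPP)$ of the sets $zP$. By the Poisson tail bound and a union bound, this maximum is at most $CL^Q|P|\log L$, with probability tending to one as $L\to\infty$. Averaging over each $zP$ and summing, we get
$$
\mu(B(y,r))\le CL\log L\,(\sigma_u^a+\delta\sigma_u)(B(y,\kappa r)).
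$$
Since $\delta L\log L\to0$, this proves \eqref{claim}.
\end{proof}

\begin{proposition}\label{upper}
The supremum $\Lambda$ is finite and attained. Almost surely,
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\eps^{Q-1}V_n(L\eps)\le\Lambda.
$$
\end{proposition}

\begin{proof}
The outer limit exists because $V_n(s)$ is nonincreasing in $s$. By a diagonal choice, the left side is the limit of $\eps^{Q-1}V_n(s_n)$ along a subsequence with $s_n/\eps\to\infty$. Take the optimal price systems \eqref{un}, normalized by $u_n(\xi_1)=0$. By Lemma \ref{osc} and \eqref{crude}, we may assume that $u_n$ converges almost everywhere and that $\mu_n\to\mu$. The left side is then $\mu(M)<\infty$.

Let $\tilde u=\limsup u_n\in2\cS$, and put
$$
u=\inf_i\big(\tilde u(\xi_i)+c(\xi_i,\cdot)\big)\in\cS.
$$
The second inequality in \eqref{cn} gives $\tilde u\le u$. By \eqref{step}, each $z\in\Omega$ is a limit of hubs $\xi_i$ with $c(\xi_i,z)\to0$. So $u=\tilde u$ wherever $\tilde u$ is continuous, and $u_n\to u$ in $L^1_{\rm loc}$.

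By Lemma \ref{localupper}$(ii)$, $\mu=\theta\sigma_u$ for some density $\theta$. At $\sigma_u$-almost every $x$, the values of $\theta,t,p$ are the limits of their averages over Euclidean coordinate balls. At such a point, Lemma \ref{localupper}$(i)$ gives $\theta=0$ if $\rho(x)=0$, and otherwise
$$
\theta\le\rho(x)^{1-1/Q}\big(t\,e(h)-p\cdot j(h)\big)\qquad\text{for every }h.
$$
If $(t,p)$ is null, choose $a$ with $p\cdot f(x,a)=0$. Then $\sigma_u^a$ has density zero at $x$, and part $(ii)$ gives $\theta=0$. Therefore $\mu(M)\le F(u)\le\Lambda$.

The optimal multigraphs decompose into cycles and so yield a sequence of covers. Proposition \ref{lower} gives $\Lambda\le\mu(M)$, whence $\Lambda=F(u)<\infty$.
\end{proof}

\subsection{Asymptotic equivalence of the two problems}

The relaxed solution may have order $\eps^{1-Q}$ components. Joining them one at a time by (H3) would therefore change the leading term.

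\begin{proposition}\label{patch}
Almost surely, $\limsup\eps^{Q-1}T_n\le\Lambda$.
\end{proposition}

\begin{proof}
Fix $\eta>0$, and choose $L$ so that $V_n(L\eps)\le(\Lambda+\eta)\eps^{1-Q}$ for large $n$. Take an optimal multigraph. By Proposition \ref{lower}, the sum of $c_n-c$ over its edges is eventually at most $2\eta\eps^{1-Q}$.

Each connected component is Eulerian. It gives a closed trajectory whose cost exceeds its $c_n$-cost by an arbitrarily small amount, and which passes through a hub if one of its edges is priced through that hub. Closed trajectories with a common point can be joined at no cost. So all components that use a hub can be joined at cost $O(\log n)$. At most $C\eta\eps^{1-Q}$ components have $\sum(c_n-c)\ge c_0/2$, and we join these by (H3).

On the edges of any remaining component, $c\le L\eps+(c_n-c)$. A simple cycle in it costs at least $c_0$, so the component contains at least $c_0/(2L\eps)$ targets. Choose one target uniformly and independently in each remaining component, and call the resulting set $Y$. It is enough to find a cheap closed trajectory through $Y$. For a fixed finite partition, the law of large numbers and Chebyshev's inequality show that $Y$ can be chosen with
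\begin{equation}\label{sparse}
\#(Y\cap P)\le CL|P|\,\eps^{1-Q}
\end{equation}
for every cell $P$ and all large $n$.

Cover $\supp\rho$ by finitely many open sets $V$ with $V\Subset V'\Subset U$, where \eqref{step} holds on $U$. We treat each $V$ separately. Fix a small rational $r$, and partition $V$ into finitely many cells of diameter at most $r$. For a suitable $k\ge1/(Cr)$ and all $i\le k$, we have $\Theta_r^{-i}V\subset V'$ and $\Theta_r^iV'\subset U$, and the Jacobian of $\Theta_r^i$ lies between $1/2$ and $2$.

A \emph{sweep} from $y\in V'$ visits $\Theta_ry,\dots,\Theta_r^ky$ in order, replacing each point by an unvisited point of $Y$ in the same cell whenever there is one. By \eqref{step} and (H3), a sweep and its connection to the next one cost at most $C$. Start $N$ sweeps at independent uniform points of $V'$. With probability tending to one as $N\to\infty$, each cell $P$ receives at least $Nk|P|/(3|V'|)$ steps. By \eqref{sparse}, some choice of $N\le CLr\eps^{1-Q}$ sweeps visits all of $Y\cap V$.

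Thus $\limsup\eps^{Q-1}T_n\le\Lambda+C\eta+CLr$. Let $r\to0$, and then $\eta\to0$.
\end{proof}

\subsection{The limit in Hamilton--Jacobi form}

\begin{theorem}\label{main}
Let the system and the running cost be as at the beginning of this section. Let $\rho$ be continuous and compactly supported, and assume (H1)--(H3). Then, with $F$ as in \eqref{F}, almost surely
$$
\lim_{n\to\infty}\frac{T_n}{n^{1-1/Q}}=\Lambda=\max_{u\in\cS}F(u)\in(0,\infty).
$$
The limit is unchanged if any finite number of closed trajectories may be used. It is also unchanged if each target may be discarded at the price $K_nn^{-1/Q}$, with $K_n\to\infty$.
\end{theorem}

\begin{proof}
The convergence follows from Propositions \ref{lower}, \ref{upper} and \ref{patch}. Every $e(h)$ is at least a constant times the mean distance from $0$ to $\omega$, so $\Lambda\ge F(0)>0$. Both modified values are at most $T_n$. A solution of cost $O(\eps^{1-Q})$ discards only $O(n/K_n)$ targets, so Proposition \ref{lower} applies to both.
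\end{proof}

For a single input in low dimension, a symmetry determines $\Phi$.

\begin{theorem}\label{explicit}
In the setting of Theorem \ref{main}, let $m=1$, $A=[-1,1]$, $\ell=\ell(x)$ and $f_\pm=f_0\pm f_1$. Suppose that either $(f_+,f_-)$ or $(f_+,f_-,[f_+,f_-])$ is a frame on $\Omega$, so that $Q=2$ or $Q=4$ respectively. Let $\Delta(x)$ be the volume of this frame. Then
$$
\Phi(x,t,p)=\beta_Q\,\Delta(x)^{-1/Q}\sqrt{(t\ell-p\cdot f_+)(t\ell-p\cdot f_-)},
$$
where $\beta_2=2$ and $\beta_4\in(0,\infty)$ is a universal constant.
\end{theorem}

\begin{proof}
The group $G$ is $\R^2$ or the Heisenberg group. Write $j(h)=j_+f_++j_-f_-$, with $j_\pm\ge0$. The duration of a tangent trajectory is the sum of the two coordinates of its increment of $\pi$. So $e(h)=\ell\,(j_++j_-)$, and
$$
t\,e(h)-p\cdot j(h)=q_+j_++q_-j_-,\qquad q_\pm=t\ell-p\cdot f_\pm.
$$
The automorphisms $\hat f_\pm\mapsto\lambda^{\pm1}\hat f_\pm$ preserve Haar measure and the reachable set. Hence the infimum over $h$ equals $2\sqrt{q_+q_-}\,\inf_h\sqrt{j_+j_-}$. In the coordinates given by the frame, the group is the standard one and $\omega$ has intensity $\Delta$. Dilation gives the factor $\Delta^{-1/Q}$. Since $0<F(0)<\infty$, we have $\beta_Q\in(0,\infty)$. At null pairs both sides vanish.

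Finally, $\beta_2=\inf_h(j_++j_-)$ at unit intensity in $\R^2$. We use two facts from \cite{AD}. The first, due to Logan--Shepp and Vershik--Kerov, is that a longest decreasing chain of $\omega\cap[0,L]^2$ has mean size $(2+o(1))L$. The two-sided Markov chain with matrix $h$ gives a measure on bi-infinite increasing polygonal lines, with unit mass through each point of $\omega$. Each line meets a decreasing chain at most once. The mean mass entering the square through its left and bottom sides is $L(j_++j_-)$. Thus $j_++j_-\ge2$.

The second fact is that the stationary Hammersley process of intensity one, after a reflection, partitions $\omega$ into bi-infinite increasing staircases. Their horizontal and vertical lengths per unit area both equal one. Link each point to the next on its staircase, and take the conditional expectation given $\omega$. This gives $h$ with $j_+=j_-=1$.
\end{proof}

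We give three minimum-time examples, so $\ell=1$.

\smallskip\noindent\emph{A one-way torus.}
Let $M=\R^2/\mathbb Z^2$, $f_+=\partial_1$ and $f_-=\partial_2$. Suppose that $\rho=\rho(x_1)$. Integrating $2\sqrt{\rho q_+q_-}\le q_++\rho q_-$ gives $F\le2$. Equality holds for $u=u(x_1)$ with $u'=1-\rho$. Hence $\Lambda=2$.

Suppose instead that $\rho=\rho(x_1+x_2)$. Integrating $2\sqrt{\rho q_+q_-}\le\sqrt{\max\rho}\,(q_++q_-)$ gives $F\le2\sqrt{\max\rho}$. This bound is approached by $u=u(x_1+x_2)$, where $1-u'$ is a probability density concentrating at a maximum point of $\rho$. Hence $\Lambda=2\sqrt{\max\rho}$. In particular no formula $\int g(\rho)\,dx$ can hold.

\smallskip\noindent\emph{The double integrator on a circle.}
Let $x'=v$ and $v'=a\in[-1,1]$, with $x\in\R/\mathbb Z$. Suppose that $\rho=\rho(v)$ vanishes near $v=0$. Here $\Delta=2|v|$. The inequality $\sqrt{q_+q_-}\le t-p\cdot f_0$, integrated in $x$, shows that $u=0$ is optimal. Thus
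$$
\frac{T_n}{\sqrt n}\longrightarrow\int\sqrt{2\rho(v)/|v|}\,dv.
$$

\smallskip\noindent\emph{The Dubins car.}
Let $M=\R^2\times S^1$, $f_0=\cos\vartheta\,\partial_1+\sin\vartheta\,\partial_2$ and $f_1=\partial_\vartheta$. Here $\Delta=4$. For every continuous, compactly supported density of positions and headings,
$$
\frac{T_n}{n^{3/4}}\longrightarrow\frac{\beta_4}{\sqrt2}\ \max_{f_0u+|\partial_\vartheta u|\le1}\int\rho^{3/4}\sqrt{(1-f_0u)^2-(\partial_\vartheta u)^2},
$$
where the constraint and the integral are understood as in \eqref{sub} and \eqref{F}.

\section{Conclusion}

Under (H1)--(H3), and for a continuous compactly supported density, the visiting cost has a deterministic leading term. At that order the record of visited targets can be replaced by prices, and the prices are determined by one subsolution of the HJ equation.

The proof relies on the absence of short loops and on the targets prescribing the whole state. If only the position is prescribed, the relaxation of \S\ref{relax} is no longer a network flow problem, and our argument does not give a limit. Discontinuous densities, systems that can stop in part of the target region, and the value of $\beta_4$ also remain to be studied.

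\end{document}
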